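# THE PRICE OF SURVEY WEIGHTS UNDER A PENALIZED WORKING MODEL

Claude

*Autonomous unpublished manuscript*

Surveys are published with weights, but the lasso and most other penalized regression estimators are nonlinear in the study variable. The efficiency lost by insisting on weights that do not depend on that variable is studied for an arbitrary norm penalty. Estimators are compared by the worst-case ratio of design mean squared error to the population value of the penalized least squares criterion. For every design and all auxiliary variables, some weights come within a factor $T^2$ of the best estimator, where $T$ is the Gaussian type-2 constant of the penalty. This factor is exact when the penalty may be applied to several linear transformations of the coefficients. For a single penalty on $p$ coefficients, the largest possible loss is at least an absolute constant times both $T^2/\log^2(2p)$ and $T/\log(2T)$. The largest loss is therefore bounded along a sequence of penalties if and only if their type-2 constants are bounded. For the lasso it lies between $2p/9$ and $1+2(p-1)/\pi$, and a loss of order at least $p/\log p$ can occur under simple random sampling. The lower bounds use specially chosen auxiliary variables and a small residual scale.

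KEYWORDS: Calibration estimation; Lasso; Minimax estimation; Model-assisted inference; Survey weights; Type and cotype.

## 1. INTRODUCTION

### 1.1 Weighted and Nonlinear Estimators

Let $y_j$ be the value of a study variable on element $j$ of a population $U=\{1,\ldots,N\}$. The total $t_y=\sum_{j\in U}y_j$ is to be estimated from a sample $s$, drawn by a design $\mathrm p(\cdot)$ with inclusion probabilities $\pi_j$. Given auxiliary vectors $x_j\in\mathbb R^p$, a survey regression estimator has the form

$$\hat t=\sum_{j\in s}\frac{y_j-\hat\alpha-x_j^T\hat\beta}{\pi_j}+\sum_{j\in U}(\hat\alpha+x_j^T\hat\beta).\tag{1}$$

If the coefficients come from least squares or ridge regression, then

$$\hat t=\sum_{j\in s}w_j(s)\,y_j,\tag{2}$$

with weights that do not involve $y$. One column of weights then serves every variable in the survey.

McConville, Breidt, Lee, and Moisen (2017) fitted (1) by the lasso and found large efficiency gains. Their estimator does not have the form (2). They proposed two ways of turning it into weights, both depending on the variable used in the fit, and reported a marked loss of efficiency when those weights were applied to domain totals. Later theory for the lasso and other learners has concentrated on the nonlinear estimators (Ta, Shao, Li, and Wang 2020; An, Dagdoug, Haziza, and Tillé 2026).

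This leaves a basic question. For which penalties can weights do the work of a nonlinear estimator, and how much is lost when they cannot?

### 1.2 Linear Minimax Estimation

For a fixed sample, nonlinearity is of little help. Linear rules are optimal for recovering a linear functional over any symmetric convex class (Smolyak's lemma; see Micchelli and Rivlin 1977). Under Gaussian noise, affine rules are within a factor $1.25$ of minimax over any convex class (Donoho 1994). Neither result distinguishes the lasso from ridge regression.

Design-based inference averages over samples before taking the worst population, so these results do not apply. Classical design-based minimax theory treats particular classes of populations, mostly defined by quadratic forms (Bickel and Lehmann 1981; Cheng and Li 1983; Gabler 1990). For bounded study variables, Aronow and Lopatto (2026) found minimax unbiased strategies. Chen, Valiant, and Valiant (2020) showed that weighted estimators of bounded variables can be slightly suboptimal and asked how large the gap can be. We study the corresponding question for classes defined by a regression penalty.

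### 1.3 The Type of a Penalty

Throughout, $g_1,g_2,\ldots$ are independent standard normal variables. The Gaussian type-2 constant of a norm $\rho$ is the least $T=T(\rho)\ge1$ such that

$$\mathrm E\,\rho\Big(\sum_k g_kv_k\Big)^2\le T^2\sum_k\rho(v_k)^2\tag{3}$$

for all finite families of vectors. It equals one for a ridge penalty. We show that this constant governs the loss from using weights.

The upper bound adapts the argument of Maurey's (1974) extension theorem, and most of the work lies in the lower bounds. Their nearest relatives are the partial converses of that theorem due to Milman and Pisier (1986), which gives weak type 2, and Casazza and Nielsen (2003), which needs additional structure on the norm. Randomization of the sample allows us to reach type 2 itself for every norm. We do not claim a converse to Maurey's deterministic theorem.

## 2. MINIMAX PROPERTIES OF SURVEY WEIGHTS

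We write $|\cdot|$ for the Euclidean norm and $|\cdot|_q$ for the $\ell_q$ norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Assumptions

**D1.** The design is a known probability distribution on nonempty subsets of $U$ and does not depend on $y$.

**D2.** The $N\times p$ matrix $X$ with rows $x_j^T$ is known and otherwise arbitrary.

**D3.** The penalty $\rho$ is a norm on $\mathbb R^p$, and $\sigma>0$ is a residual scale.

We measure a population by the value of the penalized criterion in a census:

$$\|y\|^2=\min_{\alpha,\beta}\Big\{\frac1{N\sigma^2}\sum_{j\in U}(y_j-\alpha-x_j^T\beta)^2+\rho(\beta)^2\Big\}.\tag{4}$$

This seminorm vanishes only on constant populations. An estimator is any measurable function of $(s,y_s)$, and its risk is

$$r(\hat t)=\inf\big\{r\ge0:\ \mathrm E_{\mathrm p}(\hat t-t_y)^2\le rN^2\|y\|^2\text{ for all }y\in\mathbb R^N\big\}.\tag{5}$$

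Let $R_{\rm all}$ be the infimum of (5) over all estimators, and $R_w$ the infimum over estimators of the form (2). Both kinds may use $X$, $\rho$, $\sigma$, and the design. The **price of weights** $P(\rho)$ is the least constant such that

$$R_w\le P(\rho)\,R_{\rm all}$$

for all $N$, $X$, $\sigma$, and designs.

A penalty is often applied to transformed coefficients, such as differences or blocks. We call $\rho_D$ a *composite* of $\rho$ if

$$\rho_D(\beta)^2=\sum_{h=1}^H\rho(D_h\beta)^2,\qquad\beta\in\mathbb R^d,$$

where the $p\times d$ matrices $D_h$ have no common nonzero null vector. Let $P^*(\rho)$ be the supremum of $P(\rho_D)$ over all composites, with $d$ and $H$ unrestricted.

**Remark 1.** The working model is not assumed to hold, since (5) covers every population. If $X=0$, then (5) is the classical comparison of mean squared error with population variance. Weights of finite risk must sum to $N$, but need not be positive or design unbiased.

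**Remark 2.** Weights fitted to one study variable define a nonlinear estimator for that variable. For any other variable they have the form (2), so the lower bounds on $R_w$ apply to them.

### 2.2 Main Results

Proofs are given in section 4. The first result places no condition on the sample size, the inclusion probabilities, or the correlations among covariates.

**Theorem 2.1** Under (D1)–(D3), $R_w\le T(\rho)^2R_{\rm all}$.

The next result shows that the constant is exact. By systematic sampling we mean selecting, with equal probabilities, one block of a partition of $U$ into blocks of equal size.

**Theorem 2.2** For every norm $\rho$,

$$P^*(\rho)=T(\rho)^2 .$$

The supremum is approached under systematic sampling, with suitable $X$ and small $\sigma$.

A large type-2 constant also forces a large loss when the penalty is used once, without transformations.

**Theorem 2.3** For every norm $\rho$ on $\mathbb R^p$, with $T=T(\rho)$,

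$$c\max\Big\{\frac{T^2}{\log^2(2p)},\ \frac{T}{\log(2T)}\Big\}\le P(\rho)\le T^2 .$$

The lower bound is realized under systematic sampling, with suitable $X$ and small $\sigma$.

The second lower bound is free of the dimension, and so it gives a characterization.

**Corollary 1** For any sequence of norms $\rho_k$, in any dimensions, $\sup_kP(\rho_k)<\infty$ if and only if $\sup_kT(\rho_k)<\infty$.

**Remark 3.** Suppose that (5) is required only on $\{\|y\|\le1\}$, with $rN^2$ on the right, so that estimators may exploit a known radius. All our lower bounds on $R_w/R_{\rm all}$ remain valid, and theorem 2.1 holds with $36T^2$ in place of $T^2$.

## 3. WEIGHTS FOR THE LASSO AND RELATED PENALTIES

### 3.1 Common Penalties

**Theorem 3.1** The following bounds hold. For the lasso, the upper bound equals $P^*(\rho)$.

| Penalty | $\rho(\beta)$ | Lower bound on $P$ | Upper bound on $P$ |
|---|---|---|---|
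| Ridge | any Euclidean norm | $1$ | $1$ |
| Lasso | $\lvert\beta\rvert_1$ | $2p/9$ | $1+2(p-1)/\pi$ |
| Bridge, $1<q\le2$ | $\lvert\beta\rvert_q$ | $\frac29p^{2/q-1}$ | $p^{2/q-1}$ |
| Bridge, $2<q<\infty$ | $\lvert\beta\rvert_q$ | $1$ | $q-1$ |
| Elastic-net form, $\gamma\ge0$ | $(\lvert\beta\rvert^2+\gamma\lvert\beta\rvert_1^2)^{1/2}$ | $\frac29\frac{1+\gamma p}{1+\gamma}$ | $\frac{1+\gamma p}{1+\gamma}$ |
| Group lasso, $m$ disjoint groups | $\sum_{h=1}^m\lvert\beta_h\rvert$ | $2m/9$ | $m$ |

Thus nonlinearity of the fitting method does not by itself make weights inefficient. The bridge fit with $q=4$ is nonlinear, yet weights lose at most a factor of three in any dimension.

### 3.2 Simple Random Sampling

Up to logarithmic factors, the full loss already occurs under the simplest design.

**Theorem 3.2** Consider simple random sampling of size $n$ without replacement.

(a) For the lasso with $p=2n\ge4$ and all sufficiently large $N$, there are $X$ and $\sigma$ for which $R_w/R_{\rm all}\ge c\,p/\log p$.

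(b) For every norm $\rho$ on $\mathbb R^p$ there is an $n\le p$ such that, for all sufficiently large $N$, some $X$ and $\sigma$ give $R_w/R_{\rm all}\ge c\,T(\rho)^2/\log^4(2p)$.

The estimator that achieves these gains is (1) itself. It is taken in the interpolating limit of the penalized fit, with a small ridge term to break ties.

## 4. PROOFS

We use three standard results. Here $\varepsilon_i$ are independent random signs, and $\rho^*$ is the norm dual to $\rho$.

**(F1)** *Contraction* (Ledoux and Talagrand 1991, theorem 4.12). For a bounded set $\mathcal T\subset\mathbb R^d$,

$$\mathrm E\sup_{t\in\mathcal T}\Big(\sum_i\varepsilon_i|t_i|\Big)^2\le4\,\mathrm E\sup_{t\in\mathcal T}\Big(\sum_i\varepsilon_it_i\Big)^2 .$$

**(F2)** *Symmetrization* (Ledoux and Talagrand 1991, chapters 4 and 6). For independent random vectors $Z_j$ in a normed space,

$$\Big\|\sum_j(Z_j-\mathrm EZ_j)\Big\|_{L^2}\le2\Big\|\sum_j\varepsilon_jZ_j\Big\|_{L^2},\qquad\Big\|\sum_j\varepsilon_jZ_j\Big\|_{L^2}\le\sqrt{\pi/2}\,\Big\|\sum_jg_jZ_j\Big\|_{L^2}.$$

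**(F3)** *Pisier's inequality* (Pisier 1989, chapter 2). Consider square-integrable functions $F(g_1,\ldots,g_l)$ with values in $(\mathbb R^p,\rho)$. Let $K(\rho)$ be the supremum over $l$ of the $L^2$ operator norm of $Q_0F=\sum_kg_k\mathrm E(g_kF)$. Then $K(\rho)=K(\rho^*)\le C\log(2p)$.

### 4.1 Proof of Theorem 2.1

Write $w_s\in\mathbb R^N$ for weights supported on $s$ and summing to $N$. Let $\mathcal C$ be the convex hull of $\{yy^T:t_y=0,\ \|y\|\le1\}$, which is compact. By the minimax theorem,

$$N^2R_w=\inf_w\max_{\Sigma\in\mathcal C}\sum_s\mathrm p(s)(w_s-\mathbf1)^T\Sigma(w_s-\mathbf1)=\max_{\Sigma\in\mathcal C}\sum_s\mathrm p(s)v_s(\Sigma),$$

where $v_s(\Sigma)=\inf_{w_s}(w_s-\mathbf1)^T\Sigma(w_s-\mathbf1)$.

Let $\Sigma=\sum_k\lambda_ky^{(k)}y^{(k)T}$ be a maximizer, written as a convex combination. Put

$$Y=\tau g_0\mathbf1+\sum_k\sqrt{\lambda_k}\,g_ky^{(k)},$$

with $g_0$ a further standard normal variable. Decompose $y^{(k)}=\alpha_k\mathbf1+X\beta_k+e_k$ optimally in (4). By (3),

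$$\mathrm E\|Y\|^2\le\sum_k\lambda_k\Big\{\frac{|e_k|^2}{N\sigma^2}+T^2\rho(\beta_k)^2\Big\}\le T^2 .$$

Since $Y$ is Gaussian, the best predictor of $t_Y$ from $Y_s$ is $u^TY$ for some $u$ supported on $s$. Its mean squared error is

$$v_{s,\tau}=(u-\mathbf1)^T\Sigma(u-\mathbf1)+\tau^2(u^T\mathbf1-N)^2 .$$

Change one entry $j\in s$ of $u$ so that the entries sum to $N$. The triangle and Cauchy–Schwarz inequalities give $v_s(\Sigma)\le(1+\Sigma_{jj}/\tau^2)v_{s,\tau}$. Any estimator of finite risk $r$ satisfies

$$\sum_s\mathrm p(s)v_{s,\tau}\le rN^2\,\mathrm E\|Y\|^2\le rN^2T^2 .$$

Letting $\tau\to\infty$ gives $R_w\le T^2r$. ∎

For remark 3, note that the change of criterion leaves $R_w$ unchanged and cannot increase $R_{\rm all}$. For the upper bound use $Y/(2T)$, which lies in the unit ball with probability at least $3/4$. For each $s$, the squared error of any estimator is at least $0.45\,v_{s,\tau}/(4T^2)$ with probability at least $1/2$, because the median of $\chi_1^2$ exceeds $0.45$. Both events occur with probability at least $1/4$, and $16/0.45<36$.

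### 4.2 Reduction to Linear Experiments

We first show that residuals can be ignored in the lower bounds.

**Lemma 4.1** Fix $X$ and the design. Let $\hat t$ be continuous and positively homogeneous in $y_s$, and suppose that adding $\alpha$ to every $y_j$ adds $N\alpha$ to $\hat t$. If its mean squared error at $y=X\beta$ is at most $a'N^2\rho(\beta)^2$ for all $\beta$, then $\limsup_{\sigma\to0}r(\hat t)\le a'$.

*Proof.* The error is zero on constants, and by homogeneity it suffices to consider $\|y\|=1$. Then $y=\alpha\mathbf1+X\beta+\sigma\sqrt N e$ with $\rho(\beta)^2+|e|^2=1$. The mean squared error does not depend on $\alpha$ and is uniformly continuous on bounded sets. ∎

An *experiment* for $\rho$ has a random index $\omega$ with finitely many values. It reveals $A_\omega\beta$ and asks for the target $b_\omega^T\beta$. We say that it has *values* $(a,a')$, both positive, if the following two conditions hold.

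(i) For some finitely supported probability measure $\mu$ on $\{\rho\le1\}$,

$$\mathrm E_\omega\min_u\int(b_\omega^T\beta-u^TA_\omega\beta)^2\,d\mu(\beta)\ge a .$$

(ii) For some continuous, positively homogeneous functions $\phi_\omega$ and all $\beta$,

$$\mathrm E_\omega\{\phi_\omega(A_\omega\beta)-b_\omega^T\beta\}^2\le a'\rho(\beta)^2 .$$

Let $\Pi(\rho)$ be the supremum of $a/a'$. Revealing nothing shows that $\Pi(\rho)\ge1$.

**Lemma 4.2** $P(\rho)\ge\Pi(\rho)$, even if only systematic designs are allowed.

*Proof.* Let $\omega$ take $M$ values with probabilities $m_\omega$, and put $c_\omega=(Mm_\omega)^{1/2}$. Pad the matrices with zeros so that each has rows $A_{\omega1}^T,\ldots,A_{\omega,n-1}^T$. For each $\omega$ and each sign $\varepsilon$, form a block of $n$ elements with auxiliary vectors

$$x_0=-\varepsilon c_\omega b_\omega,\qquad x_k=x_0+\varepsilon A_{\omega k}\quad(1\le k<n).$$

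Select one of the $2M$ blocks uniformly. The auxiliary vectors sum to zero, so for $y=\alpha\mathbf1+X\beta$,

$$t_y/N=y_0+\varepsilon c_\omega b_\omega^T\beta,\qquad\varepsilon(y_k-y_0)=A_{\omega k}^T\beta .$$

Weights summing to $N$ estimate $t_y/N$ by $y_0$ plus a linear function of $A_\omega\beta$. Since $\|X\beta\|\le\rho(\beta)$, averaging over $\mu$ gives $R_w\ge a$ for every $\sigma$. On the other hand,

$$\hat t=N\big[y_0+\varepsilon c_\omega\phi_\omega\{\varepsilon(y_1-y_0),\ldots,\varepsilon(y_{n-1}-y_0)\}\big]$$

satisfies the hypotheses of lemma 4.1. ∎

We also need an interpolation rule. Choose $\vartheta>0$ with $\vartheta|\cdot|\le\rho$. Given a matrix $A$ and a vector $u$, let $\Gamma_A(u)$ minimize $\rho(v)^2+\vartheta^2|v|^2$ subject to $Av$ being the projection of $u$ on the range of $A$. By strong convexity, $\Gamma_A$ is well defined and continuous. It is positively homogeneous, and $\hat\beta=\Gamma_A(A\beta)$ satisfies

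$$A(\beta-\hat\beta)=0,\qquad\rho(\beta-\hat\beta)\le3\rho(\beta).\tag{6}$$

**Lemma 4.3** For every nonzero subspace $V$, $\Pi(\rho|_V)\le9\,\Pi(\rho)$.

*Proof.* Take an experiment on $V$ and extend its functionals to $\mathbb R^p$. Reveal in addition $B\beta$, where $B$ has null space $V$. Condition (i) is unchanged, because $B$ vanishes on the support of $\mu$. With $\hat\beta=\Gamma_B(B\beta)$, estimate the target by $b_\omega^T\hat\beta+\phi_\omega(A_\omega\beta-A_\omega\hat\beta)$. The error is that of the original rule at $\beta-\hat\beta\in V$, so (6) gives (ii) with $9a'$. ∎

### 4.3 Proofs of Theorems 3.1 and 2.2

Both proofs use an experiment with *three readings*. Let $d\ge3$. Take vectors $v_1,\ldots,v_d$ in the unit ball and linear functionals $z_1,\ldots,z_d$ with $z_i(v_k)=1\{i=k\}$. Write $z=(z_i(\beta))_i$.

Choose distinct indices $i_1,i_2,i_3$ uniformly at random, together with independent signs, and define the readings $\zeta_l=\varepsilon_lz_{i_l}$. Reveal the differences between the readings and all $z_i$ with $i\notin\{i_1,i_2,i_3\}$. The target is the mean reading $\bar\zeta$.

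Let $\mu$ be uniform on $v_1,\ldots,v_d$. In $L^2(\mu)$ the target is orthogonal to everything revealed, so (i) holds with

$$a=1/(3d).\tag{7}$$

*Proof of theorem 3.1.* The statistic $\bar\zeta-\operatorname{med}\zeta$ depends only on differences of readings, and its error is $-\operatorname{med}\zeta$. If the median is nonzero, two readings have its sign and at least its magnitude. Hence $(\operatorname{med}\zeta)^2\le\sum_{l<l'}(\zeta_l\zeta_{l'})_+$, and

$$\mathrm E(\operatorname{med}\zeta)^2\le\frac32\cdot\frac{|z|_1^2-|z|^2}{d(d-1)}\le\frac{3|z|_1^2}{2d^2}.$$

If $|z(\beta)|_1\le L\rho(\beta)$ for all $\beta$, then (7) and lemma 4.2 give $P(\rho)\ge2d/(9L^2)$. This also holds for $d<3$, because $L\ge1$ and $P\ge1$.

Take the $v_i$ to be normalized coordinate vectors, one per group in the case of the group lasso. Then $L^2=1$ for the lasso and group lasso, $L^2=p^{2-2/q}$ for the bridge, and $L^2=p(1+\gamma)/(1+\gamma p)$ for the elastic-net form. This gives the lower bounds.

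For the upper bounds we apply theorem 2.1. If $\rho$ lies between a Euclidean norm and $\Delta$ times that norm, then $T\le\Delta$. This covers every row except the lasso and $q>2$. For $q>2$, Jensen's and Minkowski's inequalities give $T^2\le(\mathrm E|g_1|^q)^{2/q}\le q-1$.

For the lasso, $vv^T\preceq|v|_1\operatorname{diag}(|v_1|,\ldots,|v_p|)$ for every vector $v$. A Gaussian sum in (3) with $\sum_k|v_k|_1^2=1$ therefore has covariance dominated by a diagonal matrix with entries $\lambda_i\ge0$ summing to one. Its mean squared $\ell_1$ norm is at most

$$\sum_i\lambda_i+\frac2\pi\sum_{i\ne k}\sqrt{\lambda_i\lambda_k}\le1+\frac{2(p-1)}\pi .$$

Coordinate vectors scaled by $p^{-1/2}$ give equality. The statement about $P^*$ then follows from theorem 2.2. ∎

*Proof of theorem 2.2.* Applying (3) term by term gives $T(\rho_D)\le T(\rho)$, so $P^*\le T^2$.

For the converse we build a composite in which coordinate vectors are cheap and diffuse vectors are expensive. This contrast is familiar from dictatorship tests, such as that of Khot and Naor (2013).

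Fix $0<\theta<T$. Choose nonzero vectors $v'_k$ with $\sum_k\rho(v'_k)^2=1$ such that $G=\sum_kg_kv'_k$ has $\mathrm E\rho(G)^2>\theta^2$. Let $\xi_1,\xi_2,\ldots$ be independent, each taking the values $\pm v'_k/\rho(v'_k)$ with probabilities $\rho(v'_k)^2/2$. They have the same covariance as $G$. On $\mathbb R^d$ define

$$\rho_D(z)^2=\mathrm E\,\rho\Big(\sum_{i=1}^dz_i\xi_i\Big)^2 .$$

The expectation is a finite sum of the form required of a composite. The following properties hold, with $c_0,\eta_0>0$ independent of $d$.

- Coordinate vectors have $\rho_D=1$.
- We have $\rho_D(z)\ge c_0|z|$. To see this, apply a functional of dual norm one that does not vanish on $v'_1$.
- Setting coordinates to zero does not increase $\rho_D$, by Jensen's inequality.
- If $|u|_\infty\le\eta_0|u|$, then $\rho_D(u)\ge\theta|u|$. Indeed, along any sequence with $|u|=1$ and $|u|_\infty\to0$, Lindeberg's theorem gives $\sum_iu_i\xi_i\to G$ in distribution, so $\liminf\rho_D(u)^2>\theta^2$.

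Put $\eta=\min\{1,\eta_0c_0/(3\theta)\}$. For $z\ne0$ let $u_i=z_i1\{|z_i|\le3\eta|z|\}$. Either $|u|_\infty\le\eta_0|u|$, or else $|u|<3\eta|z|/\eta_0$. In both cases

$$|u|\le\rho_D(z)/\theta .\tag{8}$$

Use three readings of the coordinates of $z$. Let $W$ be the range of the readings, and let $\tau$ be $\eta$ times the Euclidean norm of the revealed coordinates. Set $\lambda=1$ if $W\le\tau$, set $\lambda=0$ if $W>2\tau$, and interpolate linearly in between. Estimate the target by

$$\phi=(1-\lambda)(\bar\zeta-\operatorname{med}\zeta).$$

This rule uses only revealed quantities and is positively homogeneous. It is continuous, including at $W=\tau=0$, because $|\phi|\le W$. Its squared error is at most $\lambda\bar\zeta^2+(1-\lambda)(\operatorname{med}\zeta)^2$.

Call a reading *large* if $|\zeta_l|\ge\eta|z|/3$, and put

$$\Psi=\sum_{l\ne l'}1\{\zeta_l\text{ is large}\}\,\zeta_{l'}^2,\qquad\bar u=\frac13\sum_l\varepsilon_lu_{i_l},\qquad\zeta^*=\max_l|\zeta_l| .$$

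If $\lambda<1$, then $\zeta^*>\tau/2$, so $|z|^2\le\tau^2/\eta^2+3\zeta^{*2}\le9\zeta^{*2}/\eta^2$. The reading of greatest magnitude is therefore large. The magnitude of the median is at most the second greatest magnitude, so $(\operatorname{med}\zeta)^2\le\Psi$.

If $\lambda>0$, then $W\le2\eta|z|$. When $\zeta^*\le3\eta|z|$ we have $\bar\zeta=\bar u$. Otherwise all three readings are large and $\bar\zeta^2\le\Psi$.

The squared error is thus always at most $\bar u^2+\Psi$. We have $\mathrm E\bar u^2=|u|^2/(3d)$, and at most $9/\eta^2$ coordinates can give large readings. By (8), condition (ii) holds with

$$a'=\frac1{3d\theta^2}+\frac{54}{\eta^2c_0^2\,d(d-1)} .$$

By (7), $a/a'\to\theta^2$ as $d\to\infty$. Apply lemma 4.2 and let $\theta\uparrow T$. ∎

### 4.4 Proof of Theorem 2.3

Let $S=S(\rho)$ be the Gaussian cotype-2 constant of the dual norm, that is, the least constant such that

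$$\sum_k\rho^*(f_k)^2\le S^2\,\mathrm E\rho^*\Big(\sum_kg_kf_k\Big)^2$$

for all finite families of functionals. We recall the standard inequality

$$T\le KS.\tag{9}$$

To verify it, pair $\sum_kg_kv_k$ with a function $F$ of norm one in $L^2(\rho^*)$, and put $f_k=\mathrm E(g_kF)$. The pairing equals $\sum_kf_k(v_k)$, and $\sum_k\rho^*(f_k)^2\le S^2K^2$. Now apply Cauchy–Schwarz.

We bound both $S$ and $K$ in terms of $\Pi$.

**Lemma 4.4** Put $\delta=2/S$. There are a finitely supported probability measure $\mu$ on the unit ball, functionals $z_1,\ldots,z_d$ orthonormal in $L^2(\mu)$, and probabilities $q_1,\ldots,q_d>0$ summing to one, such that $d\le p$ and

$$\mathrm E\rho^*\Big(\sum_iq_ig_iz_i\Big)^2\le\delta^2,\qquad\max_iq_i\le\delta .$$

*Proof.* Choose functionals $f_k$ with $r_k=\rho^*(f_k)$, $\sum_kr_k^2=1$, and $\mathrm E\rho^*(\sum_kg_kf_k)^2\le\delta^2$. Choose unit vectors $v_k$ with $f_k(v_k)=r_k$, and let $\mu$ put mass $r_k^2$ on $v_k$.

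The square matrix with entries $r_kf_l(v_k)$ has trace one, so its singular values $s_i$ sum to at least one. Rotate the family $(f_l)$ by the right singular vectors. This gives functionals $f'_i$ that are orthogonal in $L^2(\mu)$ with norms $s_i$, and it preserves the law of the Gaussian sum.

Discard the indices with $s_i=0$, and set $z_i=f'_i/s_i$ and $q_i=s_i/\sum_ks_k$. Jensen's inequality gives the first bound. It also gives $q_i\rho^*(z_i)\le\delta$, and $\rho^*(z_i)\ge1$ because $\int z_i^2\,d\mu=1$. Orthonormality implies $d\le p$. ∎

The next lemma is the main step. Half of the coordinates are used to predict the other half in mean absolute error. A median of three then converts that bound into a bound on mean squared error.

**Lemma 4.5** $\Pi(\rho)\ge c\,S(\rho)^2$.

*Proof.* Since $\Pi\ge1$, we may assume $\delta\le1/10$. Use the objects of lemma 4.4. Draw independent signs $\varepsilon_i$, and call $i$ *hidden* if $\varepsilon_i=1$. Independently draw $i_1,i_2,i_3$ from the distribution $q$, with replacement. Let $\mathcal E$ be the event that they are distinct and all hidden. Then $\Pr(\mathcal E)\ge(1-3\delta)/8\ge1/12$.

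Off $\mathcal E$, the target and its estimate are zero. On $\mathcal E$, reveal every $z_i$ that is not hidden, together with the differences among $z_{i_1},z_{i_2},z_{i_3}$. The target is the mean of these three. It is orthogonal in $L^2(\mu)$ to everything revealed and has second moment $1/3$. Hence (i) holds with $a=1/36$.

Let $\hat\beta$ be the interpolant (6) computed from the coordinates that are not hidden, and put $h_i=z_i(\beta-\hat\beta)$. The vector $h$ does not depend on $i_1,i_2,i_3$. Estimate the target by

$$\frac13\sum_lz_{i_l}(\hat\beta)+\Big\{\frac13\sum_lh_{i_l}-\operatorname{med}(h_{i_1},h_{i_2},h_{i_3})\Big\}.$$

The term in braces depends only on differences, so it can be computed from the revealed quantities. The rule is continuous and positively homogeneous.

Its error is minus the median, whose square is at most $\sum_{l<l'}|h_{i_l}||h_{i_{l'}}|$. Given the signs, the mean squared error is therefore at most $3(\sum_iq_i|h_i|)^2$. Since $h_i=0$ whenever $\varepsilon_i=-1$,

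$$\sum_iq_i|h_i|=\sum_i\varepsilon_iq_i|h_i|\le3\rho(\beta)\sup_{\rho(v)\le1}\sum_i\varepsilon_iq_i|z_i(v)| .$$

By (F1), (F2), and lemma 4.4, the supremum has second moment at most $2\pi\delta^2$. Thus (ii) holds with $a'=54\pi\delta^2$. ∎

Combining (9), (F3), and lemma 4.5 gives

$$T(\rho)\le C\log(2p)\,\Pi(\rho)^{1/2}.\tag{10}$$

To remove the dimension, we apply (10) to subspaces. The argument uses finite differences of a semigroup, an idea that underlies Pisier's (1982) theorem on $K$-convexity.

**Lemma 4.6** With $\kappa=\Pi(\rho)^{1/2}$, we have $K(\rho)\le C\kappa\log(2\kappa)$.

*Proof.* Any $m$ vectors span a subspace of dimension at most $m$. Apply (10) to that subspace, and then use lemma 4.3 and (F2). For independent centered random vectors $Z_1,\ldots,Z_m$ in $(\mathbb R^p,\rho)$, this yields

$$\Big\|\sum_jZ_j\Big\|_{L^2}\le C\kappa\log(2m)\Big(\sum_j\|Z_j\|_{L^2}^2\Big)^{1/2}.\tag{11}$$

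For a standard normal vector $G$ in $\mathbb R^l$, define $O_rF(x)=\mathrm EF(rx+\sqrt{1-r^2}\,G)$, so that $O_0F=\mathrm EF(G)$. Operator norms below refer to the Gaussian space $L^2(\rho)$.

Let $G_1,\ldots,G_m$ be independent copies of $G$, and put $r=m^{-1/2}$ and $\bar G=r\sum_jG_j$. Then $\mathrm E\{F(G_j)\mid\bar G\}=O_rF(\bar G)$. Apply (11) to $Z_j=F(G_j)-\mathrm EF(G)$ and condition on $\bar G$. This gives

$$\|O_r-O_0\|\le C\kappa\,r\log(2m).\tag{12}$$

Next apply $O_r-O_0$ to $F\{(G_1+G_2)/\sqrt2\}$ in each of the two variables, and condition on $(G_1+G_2)/\sqrt2$. Under this conditioning, the product of $O_r$ in one variable and $O_{r'}$ in the other becomes $O_{(r+r')/2}$. By Fubini's theorem and Jensen's inequality,

$$\|O_r-2O_{r/2}+O_0\|\le\|O_r-O_0\|^2 .\tag{13}$$

Put $Q_r=(O_r-O_0)/r$, so that $Q_r-Q_{r/2}=(O_r-2O_{r/2}+O_0)/r$. For $r=2^{-k}$ and $m=4^k$, (12) and (13) give

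$$\|Q_r\|\le C\kappa(k+1),\qquad\|Q_r-Q_{r/2}\|\le C\kappa^2(k+1)^22^{-k}.$$

Expanding each coordinate of $F$ in Hermite polynomials shows that $Q_rF\to Q_0F$ in $L^2$ as $r\to0$. Summing the differences, we obtain for every $k\ge0$

$$K\le C\kappa(k+1)+C\kappa^2(k+1)^22^{-k}.$$

Take $k=\lceil2\log_2\kappa\rceil$. ∎

By (9) and lemmas 4.5 and 4.6, $T\le C\,\Pi\log(2\Pi)$. Lemma 4.2 and theorem 2.1 give $\Pi\le P\le T^2$, and hence $\Pi\ge cT/\log(2T)$. Together with (10) and lemma 4.2, this proves theorem 2.3. ∎

### 4.5 Proof of Theorem 3.2

Let $n\ge2$. Suppose that $z_1,\ldots,z_{2n}$ are functionals orthonormal in $L^2(\mu)$, for some probability measure $\mu$ on the unit ball, and put $L^2=\mathrm E\rho^*(\sum_ig_iz_i)^2$. We claim that for all large $N$, some $X$ and $\sigma$ give

$$R_w/R_{\rm all}\ge c\,n^2/L^2 .\tag{14}$$

The proof combines the symmetrization proof of the $M^*$ bound (see Vershynin 2015) with the independence of Gaussian means and contrasts, as used by Wager, Du, Taylor, and Tibshirani (2016).

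Let $G_1,G_2,\ldots$ be independent standard normal vectors in $\mathbb R^{2n}$, and define $x_j$ by $x_j^T\beta=G_j^Tz(\beta)$. Fix a sample $s$. Orthonormal contrasts of $(G_j)_{j\in s}$ give independent standard normal vectors $G'_1,\ldots,G'_{n-1}$, which are independent of the sample mean $\bar G_s$. Let $V_s$ be their span.

*Weighted estimators.* For weights summing to $N$ and $y=X\beta$, the squared error for $t_y/N$, averaged over $\mu$, is at least $\operatorname{dist}(\bar G_s-\bar G_U,V_s)^2$. Now $\bar G_U\to0$ almost surely, and

$$\mathrm E\operatorname{dist}(\bar G_s,V_s)^2=(n+1)/n .$$

The strong law for $U$-statistics shows that, almost surely, $R_w\ge1/2$ for all large $N$ and all $\sigma$.

*The regression estimator.* Let $\hat\beta$ be the interpolant (6) computed from the sample contrasts of $y$, and put

$$\hat t=N\{\bar y_s+(\bar x_U-\bar x_s)^T\hat\beta\}.$$

At $y=X\beta$ with $\rho(\beta)\le1$, its error is $N(\bar G_s-\bar G_U)^Th$, where $h=z(\beta-\hat\beta)$. The vector $h$ is bounded, depends only on $\beta$ and $V_s$, and is orthogonal to $V_s$. Therefore

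$$\sqrt{2/\pi}\,|h|\le3\sup_{\rho(v)\le1}\Big\{\mathrm E|G_1^Tz(v)|-\frac1{n-1}\sum_k|G_k'^{\,T}z(v)|\Big\}.$$

By (F1) and (F2), the supremum has second moment at most $16L^2/(n-1)$. By independence,

$$\mathrm E(\bar G_s^Th)^2=\mathrm E|h|^2/n\le CL^2/n^2 .$$

The symmetric kernel $(\bar G_s^Th)^2$ is continuous in $\beta$ and dominated by a multiple of $|\bar G_s|^2$. The strong law for $U$-statistics thus holds uniformly on the unit ball, as one sees by applying it to local suprema and infima over a finite cover. Fix a realization for which both strong laws hold. For large $N$, lemma 4.1 applies with $a'=CL^2/n^2$, and (14) follows.

For (a), take $z_i(\beta)=\sqrt{2n}\,\beta_i$, with $\mu$ uniform on the coordinate vectors. Then $L^2\le Cn\log(2n)$.

For (b), use lemma 4.4. The indices with $q_i>1/(2p)$ carry mass at least $1/2$. Grouping them dyadically gives a set $I$ of mass at least $c/\log(2p)$ on which the $q_i$ differ by at most a factor of two.

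If $|I|\ge4$, put $n=\lfloor|I|/2\rfloor$ and keep $2n$ of these functionals. Shrinking or deleting coefficients does not increase the mean squared norm of a Gaussian sum, so

$$L\le\delta/\min_{i\in I}q_i\le C\delta n\log(2p).$$

Then (14) gives $R_w/R_{\rm all}\ge cS^2/\log^2(2p)$.

If $|I|\le3$, then $3\delta\ge c/\log(2p)$. After reducing $c$, the same bound follows from $R_w\ge R_{\rm all}$, with $n=1$.

Finally, $S\ge cT/\log(2p)$ by (9) and (F3). ∎

## 5. SUMMARY

Whether weights can stand in for a penalized survey regression estimator, uniformly over designs and auxiliary variables, is decided by the type-2 constant of the penalty. Its square always bounds the loss, and it is the exact worst-case loss over composite penalties. The loss comes from averaging over the design, since for a single fixed sample weights are optimal under every norm.

For the lasso, the worst-case loss is proportional to the number of auxiliary variables. No better calibration or ridge approximation can remove it, as long as the weights are fixed with respect to the variable being estimated. This is a worst-case statement, and the loss in a particular survey may be much smaller.

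Two questions remain open. We have not determined whether $P(\rho)\ge c\,T(\rho)^2$ for every single penalty, although theorem 3.1 gives this for the lasso, the group lasso, the elastic-net form, and bridge penalties with $q\le2$. Also, theorem 2.1 establishes that good weights exist, but it does not provide an efficient way to compute them.
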